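\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\rr}{\mathbf r}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathrm O}

\title{The Exponent of Exact Enumeration for Matrices with Bounded Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $b$, we count the $m\times n$ matrices with given margins and column sums at most $b$ in $\O(n^b(\log n)^3)$ time. The previous bound, due to Miller and Harrison, is $\O(mn^{2b-1}(\log n)^3)$. The entries may be binary or non-negative integers, and the row sums are unrestricted. We also prove that both problems are \#W[1]-hard in the parameter $b$, and that an exponent below $b-2\sqrt b-5$ would give an exponential speedup for satisfiability with clauses of unbounded width.

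\medskip
{\footnotesize Keywords: contingency tables, bipartite graphs, exact counting, symmetric functions, parameterized complexity}
\end{abstract}

\section{Introduction}

Fix row sums $\p=(p_1,\dots,p_m)$ and column sums $\q=(q_1,\dots,q_n)$. Among the matrices having these margins, write $N(\p,\q)$ for the number with entries in $\{0,1\}$ and $M(\p,\q)$ for the number with entries in $\N=\{0,1,2,\dots\}$. These are also the numbers of bipartite graphs and multigraphs with degrees $(\p,\q)$. Miller and Harrison \cite{MH11,MH13} showed that both can be computed in $\O(mn^{2b-1}(\log n)^3)$ time when the largest column sum $b$ is bounded. Since $m$ can be of order $n$, the exponent in this bound is $2b$. This paper asks what the best exponent is.

We first lower it to $b$, by combining a classical cycle index formula with fast multiplication. The resulting bound improves each of the four bounds in \cite[Theorem 2.2]{MH11}.

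Most of the work goes into showing how little room is left. We prove that computing either number is \#W[1]-hard in the parameter $b$. We then show that an exponent below $b-2\sqrt b-5$, for even one value of $b$, would allow the satisfying assignments of polynomial-size CNF formulas in $\nu$ variables to be counted in $\O((2-\eps)^\nu)$ time, whatever the width of the clauses. It would similarly speed up clique counting in hypergraphs of every uniformity. If either speedup is impossible, the best exponent is $b-\O(\sqrt b)$.

The algorithm is small enough to run by hand on the example $\p=(2,2,1,1)$, $\q=(3,2,1)$ of \cite{MH11}. Replace margins equal to $1,2,3$ by the polynomials $1$, $1+y_2$, $1+3y_2+2y_3$. The products over the rows and over the columns are
$$1+2y_2+y_2^2\qquad\text{and}\qquad 1+4y_2+3y_2^2+2y_3+2y_2y_3.$$
Pairing the coefficients of $1,y_2,y_2^2$ with weights $720,48,16$ gives
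$$\frac{720\pm 48\cdot2\cdot4+16\cdot1\cdot3}{2!\,2!\,3!\,2!},$$
which is $M(\p,\q)=24$ with the plus sign and $N(\p,\q)=8$ with the minus sign.

The remaining sections are:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\S2] Main results
\item[\S3] Brief review
\item[\S4] Applications
\item[\S5] Proof of reductions
\item[\S6] Computation time of the algorithm.
\end{itemize}

\section{Main results: Algorithm, Bounds, Reductions}

All margins are taken to be positive, with common total $c=\sum p_i=\sum q_j\ge2$. Time is measured in bit operations. Let $b=\max q_j$. For $\rr=(r_2,\dots,r_b)\in\N^{b-1}$ put $\|\rr\|:=\sum_j jr_j$, and define
$$z_k(\rr):=(k-\|\rr\|)!\prod_{j=2}^b j^{r_j}r_j!\quad(k\ge\|\rr\|),\qquad
C_k:=\sum_{\|\rr\|\le k}\frac{k!}{z_k(\rr)}\,y_2^{r_2}\cdots y_b^{r_b}.$$
Thus $C_k$ enumerates the permutations of $k$ points with no cycle longer than $b$, with $y_j$ marking the $j$-cycles. Put $C_\p:=\prod_iC_{p_i}$ and $\p!:=\prod_ip_i!$, and let $C_\p[\rr]$ be the coefficient of $y_2^{r_2}\cdots y_b^{r_b}$ in $C_\p$. The following identity is classical \cite{Redfield,Read,Gessel}.

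\begin{lem}[Cycle formula]\label{cycle}
We have
$$M(\p,\q)=\frac1{\p!\,\q!}\sum_{\|\rr\|\le c}z_c(\rr)\,C_\p[\rr]\,C_\q[\rr].$$
Inserting the sign $(-1)^{\sum_j(j-1)r_j}$ in the sum gives $N(\p,\q)$.
\end{lem}

\begin{alg}[Enumeration]\label{algo}\ \\
Input: margins $(\p,\q)$.\\
Output: $N(\p,\q)$ or $M(\p,\q)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Write out the polynomials $C_{p_i}$ and $C_{q_j}$.
\item Form $C_\p$ and $C_\q$ along balanced binary trees. Carry out each polynomial product as one integer product, by Kronecker substitution.
\item Return the value given by Lemma \ref{cycle}.
\end{enumerate}
\end{alg}

\begin{thm}[Bounds]\label{upper}
The running time of Algorithm \ref{algo} is
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\displaystyle\O\Big(c\binom{c+b-1}{b-1}(\log c)^3\Big)$, with an absolute implied constant,
\item $\O(n^b(\log n)^3)$ for bounded $b$.
\end{enumerate}
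\end{thm}

For comparison, with $a=\max p_i$, the sharpest bound in \cite{MH11,MH13} is
$$\O\Big((ab+c)(\log c)^3\sum_{i=1}^m\binom{p_i+b-1}{b-1}\binom{p_i+\dots+p_m+b-1}{b-1}\Big).$$
Its term $i=1$ already exceeds our bound (1). Our bound (2) replaces both $\O(mn^{2b-1}(\log n)^3)$ for bounded $b$ and $\O(mn^b(\log n)^3)$ for bounded $a,b$.

The next two theorems limit further improvement.

\begin{thm}[Dependence on $b$]\label{wone}
Computing $N(\p,\q)$ from unary margins is \#W[1]-hard in the parameter $b$, under parameterized Turing reductions. The same is true of $M(\p,\q)$. In particular, neither can be computed in $f(b)\,c^{\O(1)}$ time, with $f$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{thm}

Let $k,D\ge2$ and $1\le u\le k$. A \emph{$(k,u,D)$ constraint system} has $k$ variables with values in $\{0,\dots,D-1\}$ and, for each set $S$ of $u$ variables, a table of allowed assignments to $S$. A solution is an assignment allowed by every table. Exhaustive search examines $D^k$ assignments.

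\begin{thm}[Size of the exponent]\label{lower}
Fix $b\ge3$ and $\gamma\ge1$. Suppose that one of $N(\p,\q)$, $M(\p,\q)$ can be computed in $\O(c^\gamma)$ time for all margins with column sums at most $b$. Put
$$\eta:=\frac{\gamma+\sqrt b+5}{b-\sqrt b}.$$
Then the solutions of any $(k,u,D)$ constraint system can be counted in time
$$D^{\eta k+\O(u)}\,2^{k^{\O(1)}},$$
with implied constants independent of $k,u,D$.
\end{thm}

Note that $\eta<1$ exactly when $\gamma<b-2\sqrt b-5$. Since $n\le c\le bn$, exponents of $c$ and of $n$ are interchangeable here.

\medskip\noindent\textbf{Remark.}
Theorems \ref{wone} and \ref{lower} are unconditional reductions, but the lower bounds drawn from them depend on complexity assumptions. They leave a gap of $2\sqrt b+5$ in the exponent, so they say nothing for small $b$. Our results concern counting only: Algorithm \ref{algo} does not build the lookup table used for sampling in \cite{MH11}.

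\section{Brief review}

We mention the work nearest to ours and the sources of the techniques we use.

Cycle index methods for these numbers begin with Redfield \cite{Redfield} and Read \cite{Read}. Gessel \cite{Gessel} used the fact that bounded degrees involve only finitely many power sums to prove P-recursiveness in the regular case. Barvinok \cite{Barvinok} used scalar products with polynomials in few variables for approximate counting. Theorem \ref{upper} adds to these ideas only an organization of the computation and its analysis. Special methods exist for regular and semi-regular margins \cite{Gessel,CM}. For arbitrary row sums, the bounds of Miller and Harrison are the best we have found in the literature.

On the side of hardness, Dyer, Kannan and Mount \cite{DKM} proved that $M(\p,\q)$ is \#P-complete for margins written in binary. Liu and Meng \cite{LM} recently proved \#P-completeness of both numbers for unary margins, and they report an independent proof by Panova. Like them, we recover a count from its residues modulo many primes. In their reduction the column sums grow with the input, so it does not address bounded $b$. Sampling behaves differently: there is now an exact polynomial-time sampler for $\N$-valued matrices with arbitrary margins \cite{OAIsample}, and the swap chain on binary matrices mixes rapidly \cite{FQW}.

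Lower bounds on the exponents of pseudopolynomial algorithms have usually been based on the Exponential Time Hypothesis or its strong form, as for subset sum \cite{ABHS} and bin packing \cite{BDW}. Recent preprints \cite{OAIeth,Anth,Ring} refute these hypotheses, by giving subexponential algorithms for each fixed clause width. We use neither hypothesis. To our knowledge, the new algorithms do not give either of the speedups in Section \ref{apps}.

Several ingredients of our reductions are borrowed. Forcing numbers to be equal by convexity goes back to Behrend \cite{Behrend}, and is used in reductions to subset sum in \cite{ALW,ABHS}. The shortening of clauses in Section \ref{apps} is due to Schuler \cite{Schuler}. Subset sum with several moment conditions was studied by Gandikota, Ghazi and Grigorescu \cite{GGG}. Interpolation and Chinese remainder codes are standard. The main new step is Lemma \ref{moment}, which makes matrices with column sums at most $b$ test nearly $b$ congruences at once, each with a modulus nearly as large as the matrix total.

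\section{Applications}\label{apps}

In this section we assume the hypothesis of Theorem \ref{lower} and keep its notation $\eta$.

\subsection{Cliques in hypergraphs}

\begin{cor}\label{hyper}
For fixed $k>u\ge2$, the $k$-cliques of a $u$-uniform hypergraph on $D$ vertices can be counted in $\O(D^{\eta k+\O(u)})$ time. The constant in $\O(u)$ is independent of $k$ and $u$.
\end{cor}
\begin{proof}
Let every table consist of the tuples that form an edge. Each clique gives $k!$ solutions.
\end{proof}

The hyperclique hypothesis \cite{LVW} forbids any constant saving in the exponent $k$ when $u\ge3$. We need only the much weaker assumption that no single $\eta<1$ works in Corollary \ref{hyper} for all $u$ and $k$.

\subsection{Satisfiability with wide clauses}

\begin{cor}\label{sat}
The satisfying assignments of a CNF formula with $\nu$ variables and $\nu^{\O(1)}$ clauses, of any width, can be counted in $2^{\eta\nu+o(\nu)}$ time.
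\end{cor}
\begin{proof}
Remove tautologies and repeated literals, and let $u=\lceil(\log\nu)^2\rceil$. While some clause has more than $u$ literals, split into two disjoint cases. In the first, its first $u$ literals are false, and we substitute these $u$ values. In the second, we replace the clause by its first $u$ literals. Along any branch the first case occurs at most $\nu/u$ times, and the second at most once per clause. The branching tree therefore has $\nu^{\O(\nu/u)}=2^{o(\nu)}$ nodes.

At a leaf, divide the variables into $k=\lceil(\log\nu)^3\rceil$ blocks of size $\lceil\nu/k\rceil$, padding with variables fixed by unit clauses. Each clause meets at most $u$ blocks, so we obtain a $(k,u,2^{\lceil\nu/k\rceil})$ constraint system. Its tables can be built in $2^{o(\nu)}$ time. Apply Theorem \ref{lower} and add the counts over the leaves.
\end{proof}

\begin{cor}[The best exponent]
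Let $\gamma_b$ be the infimum of the $\gamma\ge1$ for which $N(\p,\q)$ can be computed in $\O(n^\gamma)$ time when the column sums are at most $b$. Assume that at least one of the conclusions of Corollaries \ref{hyper} and \ref{sat} is false for every $\eta<1$. Then for all $b\ge3$,
$$b-2\sqrt b-5\le\gamma_b\le b.$$
The same holds for $M(\p,\q)$. \qed
\end{cor}

\section{Proof of reductions}

We use matrix counts first to evaluate certain sums over roots of unity, then to count solutions of moment congruences, and then to count solutions of suitably arranged linear equations. Both theorems follow by writing down such equations.

\subsection{Preliminary observations}

Let $e_j$, $h_j$ and $\psi_j=\sum_ix_i^j$ be the elementary, complete and power sum symmetric functions. For a permutation $\pi$, let $\psi_\pi$ be the product of $\psi_j$ over the lengths $j$ of its cycles. We use the following standard facts \cite[Chapter 7]{Stanley}.
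\begin{itemize}\setlength{\itemsep}{0pt}
\item[(F1)] The coefficient of $x^\p$ is $N(\p,\q)$ in $\prod_je_{q_j}$, and is $M(\p,\q)$ in $\prod_jh_{q_j}$.
\item[(F2)] $j!\,h_j=\sum_{\pi\in S_j}\psi_\pi$ and $j!\,e_j=\sum_{\pi\in S_j}\operatorname{sgn}(\pi)\psi_\pi$.
\item[(F3)] $\psi_j$ is an integer polynomial in $e_1,\dots,e_j$, and also in $h_1,\dots,h_j$.
\end{itemize}
Write $g_j$ for $e_j$ in the binary case and for $h_j$ in the $\N$-valued case. By (F2), $g_j=P_j(\psi_1,\dots,\psi_j)$, where $j!P_j$ has integer coefficients and
\begin{equation}\label{lin}
P_j(U)=\pm U_j/j+(\text{terms with at least two factors}).
\end{equation}
The indices in each term add up to $j$, and $P_1(U)=U_1$. For $\rr\in\N^b$ put $g^\rr=\prod_jg_j^{r_j}$, $P^\rr=\prod_jP_j^{r_j}$ and $\|\rr\|=\sum_jjr_j$. The sum of the entries of a vector $v$ is denoted $|v|$.

Fix integers $2\le s<b$ with $s\nmid b$, and let
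$$J:=\{j: 1\le j\le b,\ s\nmid j\},\qquad d:=\#J=b-\lfloor b/s\rfloor.$$
A \emph{query} asks for the number of matrices, of the kind under consideration, with given margins and column sums at most $b$. Its \emph{size} is the total of the margins.

In the next two lemmas, $\ell$ is a prime with $\ell\equiv1\pmod{s(b+1)}$, and $\rr\in\N^b$ satisfies $\|\rr\|<\ell$. Implied constants may depend on $b$, and $\tilde\O$ hides logarithmic factors.

\begin{lem}[Sections]\label{section}
Write $g^\rr(x_1,\dots,x_m)=\sum_wG_wx^w$. Given $\xi\in\F_\ell^m$ and $\rho\in\{0,\dots,s-1\}^m$, the element
$$\sum_{w\equiv\rho\ (\mathrm{mod}\ s)}G_w\xi^w$$
of $\F_\ell$ can be computed with $\O((m\ell)^s)$ queries of size $\O(m\ell)$ and $\tilde\O((m\ell)^{s+1})$ further time.
\end{lem}
\begin{proof}
The sum is empty unless $\Delta:=(\|\rr\|-|\rho|)/s$ lies in $\N$. Assume that it does, and define the integer polynomial
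$$\Phi(\kappa):=\sum_{|v|=\Delta}G_{\rho+sv}\prod_{i=1}^m\kappa_i(\kappa_i-1)\cdots(\kappa_i-v_i+1).$$
Take integers $\ell\le\kappa_i<2\ell$ and put $R=|\kappa|-\Delta>0$. By the multinomial theorem,
\begin{equation}\label{fill}
[x^{\rho+s\kappa}]\ \psi_s^R\,g^\rr=\sum_{|v|=\Delta,\ v\le\kappa}G_{\rho+sv}\frac{R!}{(\kappa-v)!}=\frac{R!}{\kappa!}\,\Phi(\kappa).
\end{equation}
By (F3) and homogeneity, $\psi_s^R$ is a combination of $\O(R^{s-1})$ monomials in $g_1,\dots,g_s$, with integer coefficients of $\O(R)$ bits. This expansion can be found in $\tilde\O(R^s)$ time, by setting $g_1=1$ and using repeated squaring with fast multiplication. By (F1), each monomial contributes to the left side of \eqref{fill} a known multiple of the answer to a query of size $|\rho|+s|\kappa|$. So $\O((m\ell)^{s-1})$ queries and $\tilde\O((m\ell)^s)$ time give the integer $\Phi(\kappa)$. Every residue has a representative in $[\ell,2\ell)$, so at this cost we can evaluate $\Phi$ at any point of $\F_\ell^m$.

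Over $\F_\ell$, the polynomial $\tau\mapsto\Phi(\tau\xi_1^s,\dots,\tau\xi_m^s)$ has degree at most $\Delta<\ell$, and its coefficient of $\tau^\Delta$ is $\sum_vG_{\rho+sv}\xi^{sv}$. Evaluate it at $\tau=0,\dots,\Delta$, take the $\Delta$th difference, divide by $\Delta!$, and multiply by $\xi^\rho$.
\end{proof}

\begin{lem}[Sums over roots of unity]\label{roots}
Let $\Omega\subset\F_\ell$ be the group of $s$th roots of unity, and let $V(t)=(t,t^2,\dots,t^b)$. Given $\xi\in\F_\ell^m$ and $w\in\F_\ell^b$, the sum
$$\sum_{\sigma\in\Omega^m}P^\rr\Big(w+\sum_{i=1}^mV(\sigma_i\xi_i)\Big)$$
can be computed within the bounds of Lemma \ref{section}.
\end{lem}
\begin{proof}
We first write $w=\sum_{i=1}^{m'}V(\xi'_i)$ with $m'\le b2^{b+1}$. For $1\le j\le b$, the vector
$$\sum_{I\subset\{1,\dots,j\}}(-1)^{j-\#I}\,V\Big(\sum_{i\in I}t_i\Big)$$
has its first $j-1$ coordinates equal to zero and its $j$th equal to $j!\,t_1\cdots t_j$. Since $\ell>b$, the latter can be given any value. Correcting one coordinate at a time, we express $w$ as a signed sum of fewer than $2^{b+1}$ vectors $V(t)$. To remove the minus signs, take $\chi\in\F_\ell$ of order $b+1$ and use $-V(t)=\sum_{i=1}^bV(\chi^it)$.

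The required sum is now $\sum_\sigma g^\rr(\sigma_1\xi_1,\dots,\sigma_m\xi_m,\xi'_1,\dots,\xi'_{m'})$. Summing over $\sigma$ multiplies a monomial by $s^m$ if its first $m$ exponents are divisible by $s$, and removes it otherwise. What remains is $s^m$ times a sum of $s^{m'}=\O(1)$ sections in $m+m'$ variables.
\end{proof}

\subsection{Moment congruences}

A \emph{moment problem} consists of integers $A,Q\ge2$ and $1\le W\le m$, \emph{nodes} $\zeta_1,\dots,\zeta_m\in\{1,\dots,A\}$, weights $a_1,\dots,a_m\in\{0,\dots,Q-1\}$, and targets $t_j$ for $j\in J$. A solution is a vector $\beta\in\{0,1\}^m$ such that
\begin{equation}\label{mom}
|\beta|=W,\qquad\sum_i\beta_ia_i\zeta_i^j\equiv t_j\pmod Q\quad(j\in J).
\end{equation}
We write $\Lambda$ for a quantity of the form
$$m^{C_1}(WA\log_2Q)^{C_2},$$
where $C_1$ depends only on $s$, and $C_2$ is computable from $b$. The constants may increase from one occurrence to the next.

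\begin{lem}[Counting solutions]\label{moment}
The solutions of a moment problem can be counted with $\Lambda Q^{s+4}$ queries of size at most $\Lambda Q$ and $\Lambda Q^{s+5}$ further time.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to power sums.}
Let $H=WQA^b$. If $|\beta|=W$, then each sum in \eqref{mom} lies in $[0,H)$, and $\sum_i\beta_i\zeta_i^\mu$ lies in $[0,WA^b]$ for $\mu\le b$. We split the count according to the exact values of all these sums. Given \eqref{mom}, there are at most $(WA^b+1)^{2b}\le\Lambda$ cases. So fix integers $t_j\in[0,H)$ and $\theta_1,\dots,\theta_b\in[0,WA^b]$, put $\theta_0=W$, and let
$$\mathcal B:=\Big\{\beta\in\{0,1\}^m:\sum_i\beta_i\zeta_i^\mu=\theta_\mu\text{ for }0\le\mu\le b\Big\}.$$
We must count the $\beta\in\mathcal B$ with $\sum_i\beta_ia_i\zeta_i^j=t_j$ for all $j\in J$.

This count is at most $2^m$, so it is determined by its residues modulo the first $m+1$ primes above $H$. Let $\ell_0$ be one of these primes; then $\ell_0=\O(H+m^2)$. Let $K$ be a multiple of $\ell_0$, to be chosen in Step 2, and put
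$$Y_j(\beta):=\sum_i\beta_ia_i(K+\zeta_i)^j-t_j.$$
By Fermat's theorem, the count is congruent to $\sum_{\beta\in\mathcal B}\prod_{j\in J}(1-Y_j(\beta)^{\ell_0-1})$ modulo $\ell_0$. It therefore suffices to compute $2^d$ integers of the form
$$\Sigma:=\sum_{\beta\in\mathcal B}\prod_{j\in J}Y_j(\beta)^{r_j},\qquad r_j\in\{0,\ell_0-1\}.$$
Set $r_j=t_j=0$ for $j\notin J$, and let $E=\sum_jr_j\le\Lambda Q$.

\emph{Step 2: recognizing $\mathcal B$ from two polynomials.}
Let $\omega=\exp(2\pi\sqrt{-1}/s)$, and let $\eps$ be an indeterminate. For a vector $\sigma$ of $m$ complex $s$th roots of unity, define $U(\sigma)=(U_1,\dots,U_b)$ by
$$U_j:=\sum_i(\sigma_i^j-1)(K+\zeta_i)^j(1+\eps a_i)^j-(\omega^j-1)\Big(\sum_{\mu=0}^j\binom j\mu K^{j-\mu}\theta_\mu+j\eps t_j\Big).$$
Write $\sigma=\omega^\beta$ if $\sigma_i=\omega^{\beta_i}$ for all $i$, with $\beta\in\{0,1\}^m$. In that case $\sigma_i^j-1=\beta_i(\omega^j-1)$. Putting $\delta_\mu=\sum_i\beta_i\zeta_i^\mu-\theta_\mu$, we get
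\begin{equation}\label{U}
U_j=(\omega^j-1)\Big(\sum_{\mu=0}^j\binom j\mu K^{j-\mu}\delta_\mu+j\eps Y_j(\beta)\Big)+\O(\eps^2).
\end{equation}
For the rest of this step, set $\eps=0$ and regard $K$ as an indeterminate. The vectors $\sigma$ that do not come from $\mathcal B$ are of two kinds.

(a) Suppose that $\sigma$ is not of the form $\omega^\beta$ with $|\beta|=W$. The coefficient of $K$ in $U_1$ is $\sum_i\sigma_i-(m-W)-W\omega$. If this were zero, the mean of the $\sigma_i$ would lie on the segment from $1$ to $\omega$. That segment is a face of the convex hull of the $s$th roots of unity. Hence every $\sigma_i$ would be $1$ or $\omega$, with exactly $W$ of the latter, a contradiction. So $U_1$ is a nonzero polynomial in $K$.

This polynomial is determined by recording, for each root of unity, the number of $i$ for which $\sigma_i$ equals that root and the sum of the corresponding $\zeta_i$. Letting these data range freely, we can list a set $\mathcal Z_1$ of at most $((m+1)(mA+1))^s$ nonzero polynomials that contains every $U_1$ of kind (a).

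(b) Suppose that $\sigma=\omega^\beta$ with $|\beta|=W$ and $\beta\notin\mathcal B$. Let $\mu$ be least with $\delta_\mu\ne0$, so that $1\le\mu\le b$. By \eqref{U}, each $U_j$ has degree at most $j-\mu$ in $K$. Since $\omega^b\ne1$, the degree of $U_b$ is exactly $b-\mu$. Each nonlinear term of $P_b(U)$ has degree at most $b-2\mu$. By \eqref{lin}, $P_b(U)$ is a nonzero polynomial in $K$.

Letting $(\delta_1,\dots,\delta_b)$ range over the nonzero integer vectors with entries in $[-WA^b,WA^b]$, we can list a set $\mathcal Z_2$ of at most $(2WA^b+1)^b$ nonzero polynomials that contains every $P_b(U)$ of kind (b).

The two lists contain at most $\Lambda$ polynomials, each of degree at most $b$. By trying successive multiples of $\ell_0$, with exact arithmetic in $\mathbb Q(\omega)$, we find in time $\Lambda$ a positive multiple $K\le\Lambda\ell_0$ that is a root of none of them. Fix this $K$, and let $Z_1,Z_2$ be the resulting sets of nonzero values.

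\emph{Step 3: isolating $\Sigma$.}
Put $\phi_i(t)=\prod_{z\in Z_i}(1-t/z)^{E+1}$ for $i=1,2$, and define
$$F(\eps):=\sum_\sigma\phi_1\big(P_1(U(\sigma))\big)\ \phi_2\big(P_b(U(\sigma))\big)\ P^\rr(U(\sigma)).$$
A term of kind (a) is divisible by $\eps^{E+1}$ because of its first factor, and a term of kind (b) because of its second. In the remaining terms $\sigma=\omega^\beta$ with $\beta\in\mathcal B$, and all $U_j$ are divisible by $\eps$. For these terms the first two factors are $1+\O(\eps)$, while \eqref{lin} and \eqref{U} give $P_j(U)=\pm(\omega^j-1)Y_j(\beta)\eps+\O(\eps^2)$. Therefore
\begin{equation}\label{coef}
[\eps^E]\,F(\eps)=\pm\,\Sigma\prod_{j\in J}(\omega^j-1)^{r_j},
\end{equation}
with a known sign.

Let $T=bE+(E+1)(\#Z_1+b\,\#Z_2)\le\Lambda Q$. Expanding $\phi_1$ and $\phi_2$ expresses $F$ as a linear combination of at most $(T+1)^2$ sums $\sum_\sigma P^{\rr'}(U(\sigma))$ with $\|\rr'\|\le T$. Since $U_j$ has degree at most $j$ in $\eps$, we also have $\deg F\le T$.

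\emph{Step 4: evaluation.}
For $z\in Z_1\cup Z_2$, the number $b!\,z$ is a nonzero element of $\Z[\omega]$. Call a prime $\ell>T$ \emph{usable} if $\ell\equiv1\pmod{s(b+1)}$ and $\ell$ divides the norm of none of these numbers. For usable $\ell$, sending $\omega$ to an element of order $s$ in $\F_\ell$ reduces all of Step 3 modulo $\ell$. The product in \eqref{coef} remains nonzero.

For each $\eps\in\F_\ell$, the vector $U(\sigma)$ has the form $w+\sum_iV(\sigma_i\xi_i)$, where $\xi_i=(K+\zeta_i)(1+\eps a_i)$ and $w$ does not depend on $\sigma$. Thus $(T+1)^3$ applications of Lemma \ref{roots} give $F(0),\dots,F(T)$. Interpolation and \eqref{coef} then give $\Sigma\bmod\ell$.

We have $|\Sigma|\le2^m(WQ(K+A)^b+H)^E$, so $\Sigma$ has at most $\Lambda Q$ bits. The product of the excluded norms has at most $\Lambda$ bits. By the prime number theorem for a fixed arithmetic progression, whose constants are effective, there is an $X$ with $T\le X\le\Lambda Q$ such that the product of the usable primes in $(X,2X]$ exceeds twice our bound on $|\Sigma|$. Chinese remaindering now gives $\Sigma$.

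This takes $\O(X(T+1)^3(mX)^s)\le\Lambda Q^{s+4}$ queries, of size $\O(mX)\le\Lambda Q$. The further time spent in Lemma \ref{roots} is at most $\Lambda Q^{s+5}$. That bound also covers finding the primes and roots of unity, expanding the $\phi_i$, interpolating and remaindering. Finally, Step 1 calls for at most $\Lambda$ integers $\Sigma$.
\end{proof}

\subsection{Layered systems}

Consider integer linear equations in $\beta\in\{0,1\}^m$, subject to $|\beta|=W$. (If $W>m$ there are no solutions, and we disregard this case.) The \emph{defect} of an equation is its left side minus its right side. Suppose each equation comes with an integer bound on the absolute value of its defect, valid whenever $|\beta|=W$.

In a \emph{layered system}, every equation is placed in a \emph{cell} $(\lambda,\alpha)$, where $\lambda$ belongs to a finite set of \emph{layers} and $\alpha\in\{1,\dots,d\}$. If the equations in a cell have bounds $B_1,B_2,\dots$, the \emph{capacity} of the cell is $\prod_i(B_i+1)$.

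The $d\times d$ matrix $(\alpha^j)_{j\in J,\,1\le\alpha\le d}$ is nonsingular. Indeed, by Descartes' rule of signs, a nonzero real polynomial with at most $d$ terms has fewer than $d$ positive roots. Choose distinct primes $\pi_\lambda$, each larger than the absolute value of this determinant and than every capacity in layer $\lambda$. Call a positive integer $\zeta_i$ \emph{admissible} for $\beta_i$ if
$$\zeta_i\equiv\alpha\pmod{\pi_\lambda}\quad\text{whenever $\beta_i$ occurs in cell }(\lambda,\alpha).$$
If the cells containing $\beta_i$ lie in distinct layers, there is an admissible $\zeta_i$ no larger than the product of the primes of those layers.

\begin{lem}[Layers to moments]\label{layer}
Given admissible $\zeta_1,\dots,\zeta_m$, one can construct in polynomial time a moment problem with these nodes and with $Q=\prod_\lambda\pi_\lambda$ that has the same solutions as the layered system.
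\end{lem}
\begin{proof}
Within a cell, add the equations with multipliers $1$, $B_1+1$, $(B_1+1)(B_2+1)$, and so on. The combined defect is smaller in absolute value than the capacity. It vanishes only if every defect does, as one sees by reducing modulo $B_1+1$ and continuing inductively. So the cell is equivalent to a single congruence
$$d_{\lambda\alpha}(\beta):=\sum_{i=1}^mc_{\lambda\alpha i}\beta_i-c_{\lambda\alpha0}\equiv0\pmod{\pi_\lambda},$$
which is trivial if the cell is empty. Choose $a_i$ and $t_j$ so that, for every $\lambda$,
$$a_i\equiv\sum_\alpha c_{\lambda\alpha i},\qquad t_j\equiv\sum_\alpha c_{\lambda\alpha0}\,\alpha^j\pmod{\pi_\lambda}.$$
By admissibility, $a_i\zeta_i^j\equiv\sum_\alpha c_{\lambda\alpha i}\alpha^j$. Hence
$$\sum_i\beta_ia_i\zeta_i^j-t_j\equiv\sum_\alpha\alpha^j\,d_{\lambda\alpha}(\beta)\pmod{\pi_\lambda}.$$
The lemma follows because $(\alpha^j)$ is invertible modulo each $\pi_\lambda$.
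\end{proof}

Below we call the unknowns \emph{items}, and say that item $i$ is \emph{chosen} if $\beta_i=1$. We always take the smallest available primes. By Bertrand's postulate, the first $L$ primes above an integer $Y\ge1$ are at most $2^LY$.

\subsection{Cliques}

\begin{proof}[Proof of Theorem \ref{wone}]
Counting the $k$-cliques of a graph is \#W[1]-complete in the parameter $k$ \cite{FG}. Let the vertex set be $\{0,\dots,D-1\}$, and assume $k\ge3$. Take $s=2$ and $b=k(k-1)-1$, so that $d=\binom k2$. Identify the cell indices $\alpha$ with the pairs $\{x,y\}\subset\{1,\dots,k\}$. Let $C\ge1$ be an integer, computable from $k$, such that Lemma \ref{moment} holds with $\Lambda=m^{\O(1)}(WA\log_2Q)^C$. The exponent of $m$ is absolute because $s=2$. Put $t=kC$, and write each vertex with $t$ digits in base $B=\lceil D^{1/t}\rceil$.

There are $W=d+kt$ classes of items. The \emph{edge class} $\{x,y\}$ has an item for each assignment of adjacent vertices to $z_x$ and $z_y$. The \emph{digit class} $(x,i)$, for $0\le i<t$, has an item for each digit in $\{0,\dots,B-1\}$. We impose the following linear equations.
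\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] For each class, exactly one of its items is chosen.
\item[(ii)] For each ordered pair $x\ne y$ and each $i$, the sum of the $i$th digits of $z_x$ over chosen items of class $\{x,y\}$ equals the sum of the chosen digits of class $(x,i)$.
\end{enumerate}
The solutions correspond bijectively to ordered $k$-cliques.

Place equation $(x,y,i)$ of (ii) in layer $(\operatorname{sign}(y-x),\ (i+y)\bmod t)$, at index $\{x,y\}$. This uses $2t$ layers, with one equation per cell and capacities at most $WB+1$. Add two more layers. In the first, put equation (i) for each edge class $\alpha$ at index $\alpha$. In the second, put equations (i) for all digit classes at index $1$. The capacities in these two layers are bounded in terms of $k$, and we choose their primes first.

An item of edge class $\alpha$ occurs only at index $\alpha$, so the node $\alpha$ is admissible for it. Since $t\ge k$, the cells containing a digit item lie in distinct layers: $k-1$ of the first $2t$, and one additional layer. Consequently
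$$m=\O_k(D^2),\qquad Q=\O_k(B^{2t})=\O_k(D^2),\qquad A=\O_k(B^{k-1}).$$
By the choice of $t$, we have $A^C=\O_k(D)$. Also $(\log Q)^C=\O_k(D)$. Lemmas \ref{layer} and \ref{moment} therefore count the cliques in $f(k)D^{\O(1)}$ time, with $f$ computable, using queries whose column sums are less than $k^2$.
\end{proof}

\subsection{Constraint systems}

For Theorem \ref{lower} we need $Q$ close to $D^{k/d}$, so nearly every cell must carry its own share of the assignment. At the same time, an item should occur in at most one cell of each layer. We reconcile these requirements by storing the variables with slight redundancy. A constraint can then ignore the layers in which two of its variables meet.

\begin{proof}[Proof of Theorem \ref{lower}]
Take $s=\lceil\sqrt b\,\rceil$. Then $2\le s<b$ and
$$d=b-\lfloor b/s\rfloor\ge b-\sqrt b,\qquad(\gamma+s+4)/d\le\eta.$$
If $s\mid b$, we apply the preceding lemmas with $b-1$ in place of $b$, which changes neither $J$ nor $d$. If $k<2ud$, exhaustive search meets the claimed bound, so assume $k\ge2ud$.

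Take a layer for each $d$-subset $\lambda$ of $\{1,\dots,k\}$, and label its cells $(\lambda,x)$, $x\in\lambda$, in increasing order. There are $L=\binom kd$ such layers. Say that a $u$-set $S$ \emph{reads} the cell $(\lambda,x)$ if $\lambda\cap S=\{x\}$. Then $S$ reads at most one cell per layer, and it reads $f:=\binom{k-u}{d-1}$ cells for each $x\in S$. Each cell is read by $n_0:=\binom{k-d}{u-1}$ sets. A union bound gives
$$\frac f{\binom{k-1}{d-1}}\ge1-\frac{(u-1)(d-1)}{k-1}\ge1-\frac{ud}k\ge\frac12.$$
Since $L=\frac kd\binom{k-1}{d-1}$, it follows that
\begin{equation}\label{rate}
\frac Lf\le\frac kd\Big(1+\frac{2ud}k\Big)=\frac kd+2u,\qquad\binom{k-1}{d-1}\le2f.
\end{equation}
Choose distinct auxiliary primes $\varpi_\lambda$ between $D^{1/f}$ and $B:=2^L\lceil D^{1/f}\rceil$. Any $f$ of the residues $z\bmod\varpi_\lambda$ determine a value $z\in\{0,\dots,D-1\}$.

There is a \emph{variable item} $(x,z)$ for each variable $x$ and value $z$. It \emph{reports} the integer $z\bmod\varpi_\lambda$ in every cell $(\lambda,x)$. There is a \emph{table item} for each $u$-set $S$ and each allowed assignment $(z_x)_{x\in S}$. It reports $z_x\bmod\varpi_\lambda$ in every cell $(\lambda,x)$ that $S$ reads. Let $W=k+\binom ku$, and impose the following linear equations on the chosen items.
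\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] For each $x$, exactly one variable item $(x,z)$ is chosen.
\item[(ii)] In each cell, the number of reports from table items is $n_0$.
\item[(iii)] In each cell, the sum of the reports from table items is $n_0$ times the sum of those from variable items.
\item[(iv)] Over all cells together, the sum of the squared reports from table items is $n_0$ times the corresponding sum for variable items.
\end{enumerate}

A solution of the constraint system gives a choice of $W$ items satisfying (i)--(iv). Conversely, suppose $W$ chosen items satisfy these equations. By (i), they specify an assignment $z$. In a given cell, let $v$ be the report of the variable item and let $v_1,\dots,v_{n_0}$ be those of the table items. By (iii),
$$\sum_i(v_i-v)^2=\sum_iv_i^2-n_0v^2.$$
Summing over cells and using (iv), we see that all reports in each cell agree. A chosen table item thus agrees with $z$ in $f$ residues of each of its variables, so it is a restriction of $z$. In particular, at most one table item is chosen for each $S$. Since $\binom ku$ are chosen in all, every table allows $z$. This proves that the two systems have equally many solutions.

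Place equations (ii) and (iii) in their own cells, which then have capacity at most $2^{\O(k)}B$. Place (i) and (iv) in one cell of an additional layer, of capacity at most $2^{\O(k^2)}B^2$. Each item occurs in at most one cell per layer. By \eqref{rate}, it occurs in at most $2uf$ layers besides the additional one. Since $L\le k^d$, we obtain
$$Q\le D^{(L+2)/f}\,2^{k^{\O(1)}}\le D^{k/d+2u+2}\,2^{k^{\O(1)}},\qquad A\le D^{2u+2}\,2^{k^{\O(1)}}.$$
Also $m\le WD^u$. So $\Lambda\le D^{\O(u)}2^{k^{\O(1)}}$, and a bound of the same form covers the construction of the system and its primes.

Apply Lemmas \ref{layer} and \ref{moment}, answering the queries with the assumed algorithm. As $\gamma\ge1$, the total time is at most
$$\Lambda Q^{s+4}(\Lambda Q)^\gamma+\Lambda Q^{s+5}\le D^{(\gamma+s+4)k/d+\O(u)}\,2^{k^{\O(1)}}.$$
This is the claimed bound.
\end{proof}

\section{Computation time}

We return to the notation of Section 2, and first recall why Algorithm \ref{algo} is correct.

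\begin{proof}[Proof of Lemma \ref{cycle}]
We use two properties of the Hall scalar product \cite[Chapter 7]{Stanley}. First, $\langle\prod_ih_{p_i},G\rangle$ is the coefficient of $x^\p$ in the symmetric function $G$. Second, distinct monomials in the power sums are orthogonal, and $\psi_1^{c-\|\rr\|}\psi_2^{r_2}\cdots\psi_b^{r_b}$ has squared norm $z_c(\rr)$.

By (F2), this monomial has coefficient $C_\p[\rr]/\p!$ in $\prod_ih_{p_i}$ and $C_\q[\rr]/\q!$ in $\prod_jh_{q_j}$. In $\prod_je_{q_j}$, the latter coefficient is multiplied by $(-1)^{\sum_j(j-1)r_j}$. Neither column product involves $\psi_j$ for $j>b$. Both formulas now follow from (F1).
\end{proof}

Integers of at most $t$ bits can be multiplied in $\O(t\log t)$ time \cite{HH}, and hence, by Newton iteration, divided in the same time. Define the nondecreasing function
$$v(w):=\prod_{j=2}^b\Big(1+\frac wj\Big)=\frac1{w+1}\binom{w+b}b.$$

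\begin{lem}[Time per product]\label{prod}
Let $F$ and $G$ be products of polynomials $C_k$, where the indices in the two products together add up to $w\le c$. Given $F$ and $G$, we can compute $FG$ in $\O(b\,w\,v(w)(\log c)^2)$ time.
\end{lem}
\begin{proof}
The degree of $FG$ in $y_j$ is at most $\lfloor w/j\rfloor$, so its exponent vectors lie in a box with at most $v(w)$ points. Its coefficients are non-negative and add up to at most $w!\le c^w$. Order the box lexicographically, and give each point a field of $\lceil w\log_2c\rceil+1$ bits. This encodes $F$ and $G$ as integers of $t=\O(w\,v(w)\log c)$ bits. No exponent or coefficient overflows, so their product encodes $FG$.

Since $v(w)\le(c+1)^{b-1}$, we have $\log t=\O(b\log c)$, and the multiplication takes the stated time. Packing and unpacking cost $\O((w+b)\log c)$ per point, which is within the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
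For $k\le c$, write
$$z_k(\rr)=(k-\|\rr\|)!\prod_{j=2}^b\prod_{i=1}^{r_j}(ji).$$
This is a product of at most $k$ integers, each at most $k$, and so is $k!$. Balanced multiplication followed by a division gives $k!/z_k(\rr)$ in $\O(k(\log c)^3)$ time. Handling the index $\rr$ costs a further $\O(b(\log c)^2)$. So $C_k$ can be written out in $\O(b\,k\,v(k)(\log c)^3)$ time. Since the row sums add up to $c$, as do the column sums, step (1) takes $\O(b\,c\,v(c)(\log c)^3)$ time.

In step (2), each tree has $\O(\log c)$ levels, and the values of $w$ on one level add up to at most $c$. By Lemma \ref{prod}, this step also takes $\O(b\,c\,v(c)(\log c)^3)$ time.

In step (3) there are at most $v(c)$ terms. All the integers involved have $\O(c\log c)$ bits, and each term costs $\O(c(\log c)^3)$.

Finally, $b\le c$ gives
$$b\,c\,v(c)\le b\binom{c+b}b=(c+b)\binom{c+b-1}{b-1}\le2c\binom{c+b-1}{b-1},$$
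which proves (1). For bounded $b$, the inequality $c\le bn$ gives (2).
\end{proof}

\end{document}
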